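# Mask Diversity Provably Governs the Optimal Pruning Error of Randomly Rotated Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubara et al. proposed ranking sparsity structures by *mask diversity*, the number of masks that a structure allows, and observed that it correlates with accuracy. We prove a quantitative form of this hypothesis for layer-wise pruning with optimal reconstruction, after a random rotation of the input basis. We allow any family of masks that keeps a fixed fraction of each row and constrains bands of boundedly many rows independently. This includes $N{:}M$, transposable, sequential and per-row unstructured sparsity. We show that the optimal error is that of a ridge regression whose penalty depends on the structure only through its density and its diversity rate $h$. For the standard structures, $h$ is asymptotically the logarithm of the mask diversity per entry.

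The bounds hold as the width grows at any fixed condition number $\kappa$. They match up to an arbitrarily small change in $h$ and a factor independent of the spectrum. The upper bound needs $h$ bounded away from zero. When rows are coupled, the lower bound needs them not to be nearly dependent. For geometrically decaying spectra and non-degenerate weights, the normalized error is $\kappa^{-p}\exp(-(2+o(1))\sqrt{h\ln\kappa})$ at density $p$, as $\kappa\to\infty$. The results concern the best mask and give no efficient way to find it.

## 1 Introduction

Pruning reduces the cost of deep neural networks, but hardware profits from it mainly when the zeros follow a prescribed structure. In $N{:}M$ sparsity, $N$ of every $M$ consecutive weights are kept. Hubara et al. [1] introduced transposable masks, which obey this rule in both rows and columns and so also accelerate the backward pass. To choose among such structures, one needs to know how much accuracy each of them costs.

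For this purpose, [1] suggested counting the masks that a structure allows, and supported the measure with experiments. The same work introduced AdaPrune, which refits the surviving weights to reproduce the layer's output on calibration data. Later methods such as SparseGPT [2] use this reconstruction error to choose the mask as well. It is not clear that a count can predict this error. Masks in a family overlap heavily, and two families of equal size can have very different geometry.

We study three questions, for wide layers whose input basis is randomly rotated.

1. **Which count of masks matters?** We define a diversity rate $h$ for arbitrary families on bands of rows, and show that it agrees with mask diversity for the standard structures (Section 3).

2. **Does this count determine the optimal error?** It does, up to a small change in $h$ and a factor that does not depend on the data. The upper bound holds for all weights when $h$ is bounded away from zero. The lower bound holds whenever coupled rows are not nearly dependent (Section 4).

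3. **How much is a more diverse structure worth?** For steep spectra and non-degenerate weights, any fixed advantage in $h$ reduces the error by a factor that grows without bound with the steepness (Section 5).

## 2 Related work

**Structured pruning.** Hubara et al. [1] and Meng et al. [3] give algorithms for transposable masks. Koyuncu [4] computes the limiting distortion of unstructured and $N{:}M$ magnitude pruning for isotropic weights. Barvinok and Samorodnitsky [5] relate the size of an arbitrary set family to the largest random weight of its members. These two analyses concern retained magnitude, and do not treat reconstruction from correlated inputs.

**Random projections.** After a random rotation, a fixed mask is a random subspace. Dereziński et al. [6] show, under a stable-rank assumption, that the expected residual of a random sketch is given by a ridge formula. Their penalty is our $t(0)$. We determine how the penalty changes when the subspace is the best of exponentially many dependent candidates.

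**Sparse approximation.** Fletcher et al. [7] bound the approximation error of isotropic signals from below in terms of the number of subspaces. Mulayoff and Michaeli [8] identify overlap between supports as the obstacle to upper bounds, and avoid it with structured dictionaries. Venkataramanan et al. [9] show that one particular family, with one nonzero in each of many growing sections, attains the Gaussian rate-distortion function. To our knowledge, matching bounds were not known for arbitrary families and general spectra, or for transposable masks.

**Proof techniques.** We combine a second moment bound with concentration, following Frieze [10]. Weighting solutions so that their mean overlap vanishes is an idea from Achlioptas and Peres [11]. We also use spread measures [12], exponential tilts in the spirit of Eldan [13], adaptive conditioning of Haar matrices [14], and entropy proofs of determinant inequalities [15].

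## 3 Mask Diversity

Consider an $m\times n$ weight matrix in which every row keeps $k=pn$ entries, with $0<p<1$. Divide the rows into *bands* of $a$ rows. A *structure* is any nonempty family $\mathcal B\subseteq\{0,1\}^{a\times n}$ with all row sums equal to $k$. Each band chooses its own member of $\mathcal B$, so the mask diversity is $\mathrm{MD}=|\mathcal B|^{m/a}$. Ordinary $N{:}M$ masks have $a=1$, and transposable masks have $a=M$.

When $a>1$, the total count can mislead, because one row may have no freedom while the others have a great deal. The following definition accounts for this. Write $S_I$ for the restriction of $S$ to the rows in $I$.

**Definition.** Let $K$ be the least positive integer with the following property. There are lists $\mathcal C_I$, one for each nonempty $I\subseteq[a]$, such that $|\mathcal C_I|\le K^{|I|}$ and every $S\in\mathcal B$ has $S_I\in\mathcal C_I$ for some $I$. The *diversity rate* of $\mathcal B$ is $h=\frac1n\ln K$.

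We always have $h\le\ln2$.

**Proposition 1.** *If $a=1$, then $h=\frac1{mn}\ln\mathrm{MD}$. The same holds up to $o(1)$ if $\mathcal B$ consists of all concatenations of blocks from a fixed set $\mathcal P\subseteq\{0,1\}^{a\times b}$ that is closed under cyclic shifts of the rows.*

The proof is in Appendix A.1, and Table 1 lists the resulting rates.

**Table 1:** Limiting diversity rates at density $1/2$.

| Structure | Patterns per block | $h$ |
|---|---|---|
| Unstructured, per row | – | 0.693 |
| 4:8 | 70 | 0.531 |
| 2:4 | 6 | 0.448 |
| Transposable 4:8 | 116,963,796,250 | 0.398 |
| 1:2 | 2 | 0.347 |
| Transposable 2:4 | 90 | 0.281 |
| Sequential 4:8 | 5 | 0.201 |

The two transposable entries use exact counts [16]. The product formula in [1] overestimates both.

## 4 From mask diversity to pruning error

**Problem formulation.** Let $W$ be the weights and $X$ the calibration inputs. Suppose that $H=XX^\top$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge1/\kappa$. For a Haar-random orthogonal matrix $U$, write the layer as $WX=(WU^\top)(UX)$. Such rotations leave the output unchanged and are common in quantization [17]. The optimal AdaPrune error is

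$$
\mathcal E=\min_{S\in\mathcal B^{m/a}}\ \min_{W'}\ \|WX-(S\odot W')UX\|_F^2 .
$$

Only $U$ is random.

**The ridge formula.** For $t>0$, put $H_t=tH(H+t\,\mathrm{Id})^{-1}$ and

$$
R_t(W)=\min_{W'}\big\{\|(W-W')X\|_F^2+t\|W'\|_F^2\big\}=\operatorname{tr}(WH_tW^\top).
$$

Let $\mathrm{df}(t)=\sum_i\lambda_i/(\lambda_i+t)$, and let $t_0$ solve $\mathrm{df}(t_0)=k$. For $h\ge0$, define $t(h)\le t_0$ by

$$
\frac1{2n}\int_{t(h)}^{t_0}\big(\mathrm{df}(u)-k\big)\frac{du}{u}=h. \tag{1}
$$

Informally, $\mathrm{df}(u)$ directions must be fitted at resolution $u$. The real-valued weights fit $k$ of them, and the choice of mask pays for the rest.

**Theorem 2.** *Fix $p$, $a$ and $\varepsilon\in(0,1)$. There is a constant $C=C(p,a,\varepsilon)$ such that, for every fixed $\kappa$ and $\rho>0$, the following hold with probability $1-o(1)$ as $n\to\infty$, uniformly in $\mathcal B,m,W,X$.*

*(a) If $h>\varepsilon$, then*
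$$\mathcal E\le C\,R_{t(h-\varepsilon)}(W).$$

*(b) If every band $W_b$ satisfies $\lambda_{\min}(W_bH_tW_b^\top)\ge\rho\operatorname{tr}(W_bH_tW_b^\top)$ at $t=t(h+\varepsilon)$, then*
$$\mathcal E\ge\frac{\varepsilon\rho}{8}\,R_{t(h+\varepsilon)}(W).$$

For $a=1$, the condition in (b) always holds with $\rho=1$. Neither constant depends on $\kappa$, which affects only how large $n$ must be. In contrast, the ratio $t_0/t(h)$ can be arbitrarily large.

The main difficulty is (a). Residuals of different masks share a common component, which defeats a direct second moment argument. We therefore construct random candidates that are unbiased, so that this component vanishes. A strengthened determinant inequality then shows that the remaining correlations cost no more than the entropy available. The proofs are in Appendices A.2–A.4.

## 5 Ranking sparsity structures

Let $\Pi_*$ project onto the top $\lceil k/2\rceil$ eigenvectors of $H$. Call $W\neq0$ *$\rho$-regular* if every band satisfies $\lambda_{\min}(W_b\Pi_*W_b^\top)\ge\rho\|W_b\|_F^2$. For example, a standard Gaussian matrix with polynomially many rows is $p/(3a)$-regular with probability $1-o(1)$.

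For steep spectra, the constants in Theorem 2 disappear.

**Corollary 3.** *There is $\delta_0=\delta_0(p,a,\varepsilon,\rho)>0$ with the following property. If $W$ is $\rho$-regular, $h>2\varepsilon$, and $\mathrm{df}(t(h+2\varepsilon))\le k+\delta_0n$, then for fixed $\kappa$, with probability $1-o(1)$,*

$$
t(h+2\varepsilon)\le\mathcal E/\|W\|_F^2\le t(h-2\varepsilon).
$$

**Corollary 4.** *Let $\lambda_i=\kappa^{-(i-1)/(n-1)}$, let $W$ be $\rho$-regular, and let $h$ tend to a positive limit. As $n\to\infty$ and then $\kappa\to\infty$, in probability,*

$$
\mathcal E/\|W\|_F^2=\kappa^{-p}\exp\!\Big(-(2+o(1))\sqrt{h\ln\kappa}\Big).
$$

The proofs are in Appendix A.5. In the setting of Corollary 4, density sets the first term of the log-error and diversity sets the second. The structures are then ranked exactly as in Table 1, with unbounded error ratios between neighbors.

**Flat spectra.** An exact ranking cannot hold for all spectra. Take $H=\mathrm{Id}$ and standard Gaussian weights. The 1:2 structure has error $\frac12-\frac1\pi\approx0.182$ per entry. Now fix a half-dense mask on 40% of the columns, and allow any half of the other columns. This structure has the larger rate $0.6\ln2\approx0.416$. Its error is also larger, about $0.4\cdot0.5+0.6\cdot0.071\approx0.243$.

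## 6 Conclusions

For wide, randomly rotated layers, and within the tolerances of Theorem 2, a sparsity structure affects the optimal reconstruction error only through its density and its diversity rate. This gives the measure of [1] a quantitative meaning.

The result has limits. The constant $C$ is large, and we make no numerical prediction at practical widths. We treat the error of one layer, and not accuracy after retraining. Whether an efficient algorithm can approach $t(h)$ remains open.

**Broader impact.** This work is theoretical. It may help in comparing hardware formats, but it does not replace the evaluation of compressed models.

## A Supplementary Material

Write $\|x\|_H^2=x^\top Hx$, and let $\operatorname{ent}$ be the binary entropy in nats. We identify row $S_j$ of a mask with its support. Replacing a row $w_j$ of $W$ by a vector $c_j$ supported on $S_j$ gives error $\|U^\top c_j-w_j\|_H^2$.

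"Whp" means with probability $1-o(1)$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $p,a,\varepsilon,\kappa,\rho$. Constants $C$ depend only on $p,a,\varepsilon$. Put $\zeta=1/\ln n$. A bounded set of matrices of fixed size can be split into $e^{o(n)}$ *cells* of Frobenius diameter at most $\zeta$.

We use two standard facts [18].

- **(F1)** For $r\le r'$, the singular values of a standard Gaussian $r'\times r$ matrix lie within $\sqrt r+s$ of $\sqrt{r'}$, except with probability $2e^{-s^2/2}$.
- **(F2)** A 1-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$ under standard Gaussian measure, and at most $2e^{-cns^2}$ on $SO(n)$, where $c>0$ is absolute.

Define

$$
\Phi(t)=k\ln t+\sum_i\ln(1+\lambda_i/t).
$$

Its derivative with respect to $\ln t$ is $k-\mathrm{df}(t)$. So $\Phi$ is convex in $\ln t$ and minimized at $t_0$, and (1) says that $\Phi(t(h))-\Phi(t_0)=2nh$.

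For $u\le(1-p)/(2\kappa)$ we have $\mathrm{df}(u)\ge n(1-\kappa u)\ge k+(1-p)n/2$. Hence $t(h)$ is well defined, and $t(h)\ge\tau$ for all $h\le2$, where $\tau=\frac{1-p}{2\kappa}e^{-8/(1-p)}$.

### A.1 Proof of Proposition 1

For $a=1$ we have $K=|\mathcal B|$. In the block case, put $h_0=\ln|\mathcal P|/(ab)$. The single list $\mathcal C_{[a]}=\mathcal B$ gives $h\le h_0+o(1)$.

Take a uniformly random block. The cyclic shifts of $I$ cover each row $|I|$ times, and the corresponding restrictions have equal entropy. By Shearer's inequality, this entropy is at least $(|I|/a)\ln|\mathcal P|$.

Fix $\varepsilon>0$. By the law of large numbers, a uniform $S\in\mathcal B$ whp has, for every $I$, a restriction $S_I$ of probability at most $e^{-|I|(h_0-\varepsilon)n}$. Lists with $K\le e^{(h_0-2\varepsilon)n}$ therefore cover only an $o(1)$ fraction of $\mathcal B$. ∎

### A.2 A determinant inequality

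Set subscripts on a positive definite matrix denote principal submatrices.

**Lemma 5.** *Let $\Gamma\succ0$ and $Q=\Gamma^{-1}$. Let $D_1,\dots,D_n$ be index sets such that each index lies in exactly $k$ of them. Then*

$$
\Delta:=\sum_i\ln\det Q_{D_i}-k\ln\det Q\ge0.
$$

*Suppose also that $\mathcal L,\mathcal R$ are disjoint and nonempty, and that for all $j\in\mathcal L$ and $j'\in\mathcal R$, at least $\eta n$ of the sets contain $j$ but not $j'$. Then*

$$
\Delta\ge\frac{\eta n}{|\mathcal L||\mathcal R|}\ln\frac{\det\Gamma_{\mathcal L}\det\Gamma_{\mathcal R}}{\det\Gamma_{\mathcal L\cup\mathcal R}}.
$$

*Proof.* Let $\xi\sim N(0,Q)$ and $e(j\mid A)=\ln\operatorname{Var}(\xi_j\mid\xi_A)$. Order the indices arbitrarily, and let $A_j$ be the set of predecessors of $j$. Then

$$
\Delta=\sum_i\sum_{j\in D_i}\big[e(j\mid A_j\cap D_i)-e(j\mid A_j)\big],
$$

and every term is nonnegative.

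Given $j\in\mathcal L$, $j'\in\mathcal R$ and a set $A$ containing neither, choose an order with $A_j=A\cup\{j'\}$. Each set containing $j$ but not $j'$ contributes at least $e(j\mid A)-e(j\mid A\cup\{j'\})$. In terms of mutual information, $\Delta\ge2\eta n\operatorname{MI}(\xi_j;\xi_{j'}\mid\xi_A)$.

By the chain rule, $\operatorname{MI}(\xi_{\mathcal L};\xi_{\mathcal R}\mid\text{all other coordinates})$ is a sum of $|\mathcal L||\mathcal R|$ such terms. It equals half the logarithm in the statement, because the covariance of $\xi_A$ given all other coordinates is $(\Gamma_A)^{-1}$. ∎

### A.3 Proof of Theorem 2(a)

Fix $\eta\in(0,\min\{p,1/12\})$ with $\operatorname{ent}(6\eta)\le\varepsilon/4$, and put $\delta=\eta/(4a^3)$.

If $\mathrm{df}(t(h-\varepsilon))\le k+\delta n$, set $t=t(h-\varepsilon)$. Otherwise let $t$ solve $\mathrm{df}(t)=k+\delta n$. In that case (1) gives $t(h-\varepsilon)\le t\le e^{2/\delta}t(h-\varepsilon)$. Since $R_t/t$ decreases in $t$, both cases give $R_t\le CR_{t(h-\varepsilon)}$, and

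$$
0\le\mathrm{df}(t)-k\le\delta n,\qquad\Phi(t)-\Phi(t_0)\le2n(h-\varepsilon),\qquad t\ge\tau. \tag{2}
$$

We prove the following.

**Claim.** *For any unit vectors $u_1,\dots,u_a$, whp there are $S\in\mathcal B$ and vectors $c_j$ supported on $S_j$ with $\|U^\top c_j-u_j\|_H^2\le Ct$ for all $j$.*

To deduce (a), apply the claim after rescaling to the ridge solutions $u_j=H(H+t\,\mathrm{Id})^{-1}w_j$. Row $j$ then has error at most $2\|u_j-w_j\|_H^2+2Ct\|u_j\|^2\le CR_t(w_j)$. A band on which the claim fails can be set to zero, at cost at most $(1+1/\tau)R_t(W_b)$. By Markov's inequality, such bands contribute $o(R_t(W))$ whp.

#### Step 1: A distribution on masks

**Lemma 6.** *For large $n$, there is a distribution $\nu$ on $\mathcal B$, with mean $\mu$, such that:*

1. *For every $I$ and all sets $(T_j)_{j\in I}$, we have $\nu(|S_j\triangle T_j|\le6\eta n\ \ \forall j\in I)\le e^{-|I|(h-\varepsilon/2)n}$.*
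2. *For every $Z\in\mathbb R^{a\times n}$, we have $\mathbb E\,e^{\langle Z,S-\mu\rangle}\le e^{4a\|Z\|_F^2/\varepsilon}$.*
3. *Each set $J_j=\{i:\mu_{ji}\ge\eta\}$ has more than $k+\eta n$ elements.*

*Proof.* Let $K'=K-1$. Take a maximal $\mathcal B'\subseteq\mathcal B$ in which every pattern on every nonempty row set $I$ occurs at most $K'^{\,a-|I|}$ times. Let $\mathcal C_I$ list the patterns that attain this bound.

These lists cover $\mathcal B$. Members of $\mathcal B'$ are covered with $I=[a]$, and the other masks are covered by maximality. Since $|\mathcal C_I|\le|\mathcal B'|/K'^{\,a-|I|}$, minimality of $K$ forces $|\mathcal B'|>K'^{\,a}$. So the uniform distribution $\nu_0$ on $\mathcal B'$ gives each pattern on $I$ probability at most $K'^{-|I|}$.

Let $Z_*$ maximize $\ln\mathbb E_{\nu_0}e^{\langle Z,S\rangle}-4a\|Z\|_F^2/\varepsilon$, and let $\nu\propto e^{\langle Z_*,S\rangle}\nu_0$. Stationarity gives $Z_*=\varepsilon\mu/(8a)$. Comparing the objective at $Z_*+Z$ and at $Z_*$ gives part 2.

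Since $0\le\langle Z_*,S\rangle\le\varepsilon n/8$, we have $\nu\le e^{\varepsilon n/8}\nu_0$. Thus each pattern on $I$ has probability at most $e^{-|I|(h-\varepsilon/4)n}$. A Hamming ball of radius $6\eta n$ has at most $e^{\varepsilon n/4}$ points, which gives part 1.

Finally, $\mathbb E|S_j\setminus J_j|\le\eta n$ and $|S_j\triangle J_j|=2|S_j\setminus J_j|+|J_j|-k$. If part 3 failed, $S_j$ would lie within distance $6\eta n$ of $J_j$ with probability at least $1/2$. This contradicts part 1. ∎

#### Step 2: Moving the targets onto the sets $J_j$

Let $r=\lfloor k+\eta n/2\rfloor$, and let $\Pi$ project onto the top $r$ eigenvectors of $H$. From $(r+1)\lambda_{r+1}/(\lambda_{r+1}+t)\le k+\delta n$ we get $\lambda_{r+1}\le4t/\eta$.

Let $P_j$ be the coordinate projection onto $J_j$, and put $\Theta_j=\Pi U^\top P_jU\Pi$. A Haar frame has the law of $G(G^\top G)^{-1/2}$ for Gaussian $G$. Since $|J_j|-r\ge\eta n/2$, (F1) gives $\Theta_j\succeq(\eta/10)^2\Pi$ whp. With $q=\lceil\ln n\rceil$, define

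$$
z_j=P_jU\sum_{s=0}^{q-1}(\Pi-\Theta_j)^s\,\Pi u_j .
$$

Then $z_j$ is supported on $J_j$, and $\Pi U^\top z_j=\Pi u_j-(\Pi-\Theta_j)^q\Pi u_j$. Replacing $U$ by $OU$, where $O$ is orthogonal on $\mathbb R^{J_j}$, sends $z_j$ to $Oz_j$. So the direction of $z_j$ is uniform in $\mathbb R^{J_j}$. It follows that whp

$$
\|z_j\|\le10/\eta,\qquad\|z_j\|_4^4\le C/n,\qquad\|U^\top z_j-u_j\|_H^2\le Ct. \tag{3}
$$

Computing all $z_j$ and $U^\top z_j$ takes $O(\ln n)$ adaptive products with $U$ or $U^\top$. Condition on their outcomes, and assume (3). The outcomes fix $U^\top$ on a subspace $\mathcal Q$ of dimension $O(\ln n)$. By invariance of Haar measure, applied after each product, $U^\top$ remains a uniform isometry from $\mathcal Q^\perp$ to $(U^\top\mathcal Q)^\perp$.

Let $\Lambda=\operatorname{diag}(\lambda_i)$, let $A$ be a standard Gaussian $n\times n$ matrix, and write $\|v\|_A=\|\Lambda^{1/2}Av\|/\sqrt n$. On $\mathcal Q^\perp$, the forms $\|U^\top v\|_H^2$ and $\|v\|_A^2$ both have rotation-invariant laws. We may therefore couple them to have the same ordered eigenbasis.

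The $i$th eigenvalue of the first form is at most $\lambda_i$. For $i\le r$, that of the second is at least $(\eta/10)^2\lambda_i$ whp, by (F1) applied to the first $r$ rows of $A$ on $\mathcal Q^\perp$. Also $\|A\|\le3\sqrt n$ whp. Thus whp, for all $v\in\mathbb R^n$,

$$
\|U^\top v\|_H\le C\big(\|v\|_A+\sqrt t\,\|v\|+\|P_{\mathcal Q}v\|\big). \tag{4}
$$

#### Step 3: Unbiased candidates

Let $\beta\in(0,1)$ be a small constant. It is fixed in Step 4, and until then $C$ does not depend on it. Draw $S\sim\nu$ and independent standard Gaussians $g_{ij}$, independently of $A$. Define $n\times a$ matrices by

$$
G_{ij}=\frac{S_{ji}\,g_{ij}}{\sqrt k},\qquad
Y_{ij}=\beta\Big(\frac{S_{ji}}{\mu_{ji}}-1\Big)z_{ji}\ \ (i\in J_j),\qquad V=Y+G,
$$

with $Y_{ij}=0$ for $i\notin J_j$. Then $\mathbb EV=0$. If $v_j$ is column $j$ of $V$, the vector

$$
c_j=z_j+v_j/\beta \tag{5}
$$

is supported on $S_j$. Also $|Y_{ij}|\le\beta|z_{ji}|/\eta$, so $\|Y\|_F\le C\beta$.

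Call a candidate *typical* if $G^\top G-\mathrm{Id}$, $Y^\top G$ and $P_{\mathcal Q}V$ all have norm at most $\zeta$. The entries of the first two matrices are centered with variance $O(1/n)$. For a unit vector $x$, Lemma 6(2) and (3) give

$$
\mathbb E\langle x,v_j\rangle^2\le1/k+C\|z_j\|_\infty^2=O(n^{-1/2}).
$$

So a candidate is typical whp. Typical candidates satisfy

$$
(1-3\zeta)\,\mathrm{Id}\preceq V^\top V\preceq(1+C\beta^2+3\zeta)\,\mathrm{Id}. \tag{6}
$$

For these, put $\hat V=V(V^\top V)^{-1/2}$ and $f(V)=\exp(-\|\Lambda^{1/2}A\hat V\|_F^2/2t)$. The mean $\bar f=\mathbb E_Af(V)$ does not depend on $V$.

Let $\sigma_1\ge\dots\ge\sigma_a$ be the singular values of $\hat V^\top\hat V'$, called the canonical correlations of $V$ and $V'$. Rotating the two frames to diagonalize this matrix, and integrating over $A$, gives

$$
\mathbb E_Af(V)f(V')=\bar f^{\,2}e^{\sum_j\varphi(\sigma_j)},\qquad
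\varphi(\sigma)=-\frac12\sum_i\ln\Big(1-\frac{\sigma^2\lambda_i^2}{(\lambda_i+t)^2}\Big). \tag{7}
$$

As $t\ge\tau$, the function $\varphi$ is $O(n)$-Lipschitz on $[0,1]$. Write $\psi(\sigma)=-\ln(1-\sigma^2)$. Factoring each difference of squares gives, for $\sigma<1$,

$$
2\varphi(\sigma)-k\psi(\sigma)=2\Phi(t)-\Phi\Big(\frac t{1-\sigma}\Big)-\Phi\Big(\frac t{1+\sigma}\Big).
$$

By convexity and (2), the right side is at most $\delta n\psi(\sigma)$. It is also at most $\Phi(t)-\Phi(t_0)$, since $\Phi(t/(1+\sigma))\ge\Phi(t)$. Hence

$$
\varphi(\sigma)\le\frac k2\psi(\sigma)+\min\Big\{\frac{\delta n}2\psi(\sigma),\ (h-\varepsilon)n\Big\}. \tag{8}
$$

#### Step 4: The second moment

**Lemma 7.** *If $\beta=\beta(p,a,\varepsilon)$ is small enough, two independent candidates satisfy*

$$
\mathbb E\big[\mathbf 1\{\text{both typical}\}\,e^{\sum_j\varphi(\sigma_j)}\big]\le e^{o(n)}.
$$

*Proof.* Join row $j$ of $S$ to row $j'$ of $S'$ if $|S_j\setminus S'_{j'}|\le\eta n$. Let $s$ be the size of a maximum matching in this bipartite graph. By Lemma 6(1), each value of $s$ has probability at most $Ce^{-s(h-\varepsilon/2)n}$. Put $\Xi=V^\top V'$ and $x_0^2=\eta/8$.

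*Case 1: $s=0$ and $\|\Xi\|_F\le x_0$.* By (6), (8) and $\psi(\sigma)\le\sigma^2/(1-\sigma^2)$,

$$
\sum_j\varphi(\sigma_j)\le\tfrac12(k+\eta n/2)\|\Xi\|_F^2+o(n). \tag{9}
$$

Fix an $a\times a$ matrix $B$ with $\|B\|_F=1$, and fix $x\in[0,x_0]$. Let $B_i$ be its restriction to the rows $\{j:i\in S_j\}$ and the columns $\{j':i\in S'_{j'}\}$. When $s=0$ we have $\sum_i\|B_i\|_F^2\le k-\eta n$. Given such $S,S'$,

$$
\ln\mathbb E\,e^{kx\langle B,G^\top G'\rangle}
=-\frac12\sum_i\ln\det(\mathrm{Id}-x^2B_iB_i^\top)
\le\frac{x^2(k-\eta n)}{2(1-x_0^2)}\le\frac{x^2}2\Big(k-\frac{3\eta n}4\Big).
$$

So $\langle B,G^\top G'\rangle\ge(1-\eta/8)x$ has conditional probability at most $e^{-(k+\eta n/2)x^2/2}$.

Given $S,S'$, the terms $\langle B,Y^\top G'\rangle$ and $\langle B,G^\top Y'\rangle$ are centered Gaussians of variance at most $C\beta^2/n$. Given $S'$, the term $\langle B,Y^\top Y'\rangle$ equals $\langle Z,S-\mu\rangle$ for a matrix $Z$ with

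$$
\|Z\|_F^2\le(\beta/\eta)^4\sum_i\Big(\sum_jz_{ji}^2\Big)^2\le C\beta^4/n .
$$

By the Gaussian tail bound and Lemma 6(2), each of these three terms is at least $\eta x/24$ with probability at most $e^{-nx^2}$, once $\beta$ is small. Thus

$$
\mathbb P(s=0,\ \langle B,\Xi\rangle\ge x)\le4e^{-(k+\eta n/2)x^2/2}.
$$

Split the range of $\Xi$ into cells. For a cell containing $\Xi_0$, apply this bound with $B$ parallel to $\Xi_0$ and $x=\max\{\|\Xi_0\|_F-\zeta,0\}$. By (9), each cell contributes at most $e^{o(n)}$.

*Case 2: all other typical pairs.* Fix $S,S'$. Split the possible Gram matrices of $[V\ V']$ into cells. For a cell containing $\Gamma_0$, set $\Gamma=\Gamma_0+\zeta\,\mathrm{Id}$ and $Q=\Gamma^{-1}$. Every matrix in the cell is $\preceq\Gamma$. The indicator that the pair is typical and lies in the cell is therefore at most

$$
\exp\Big(\frac k2\Big[\|G\|_F^2+\|G'\|_F^2-\operatorname{tr}\big([V\ V']\,Q\,[V\ V']^\top\big)\Big]+o(n)\Big).
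$$

The expectation of this expression factors over the $n$ coordinates. Let $D_i\subseteq[2a]$ index the rows of $S$ and $S'$ that contain $i$. Completing the square shows that factor $i$ is at most $(\det Q_{D_i})^{-1/2}$, whatever the shifts $Y,Y'$ are.

Let $\tilde\sigma_j$ be the canonical correlations computed from $\Gamma$. On the cell, $\tilde\sigma_j=\sigma_j+o(1)$. The determinant of $\Gamma$ is the product of the determinants of its two diagonal blocks and $\prod_j(1-\tilde\sigma_j^2)$. With $\Delta$ as in Lemma 5, (6) gives

$$
\ln\mathbb P(\text{typical, in the cell}\mid S,S')\le-\frac k2\sum_j\psi(\tilde\sigma_j)-\frac\Delta2+C\beta^2n+o(n). \tag{10}
$$

Suppose $s<a$. By König's theorem, the graph has a vertex cover of size $s$. Let $\mathcal L,\mathcal R$ be the vertices outside it on the two sides. There are no edges between them, so Lemma 5 applies. By interlacing, their largest canonical correlation is at least $\tilde\sigma_{s+1}$. Hence

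$$
\Delta\ge(\eta n/a^2)\,\psi(\tilde\sigma_{s+1}).
$$

This also holds for $s=a$, with $\tilde\sigma_{a+1}=0$.

In (8), use the second term of the minimum for $j\le s$, and the first term for $j>s$. By (10) and the choice of $\delta$, the logarithm of the cell's conditional contribution is at most

$$
s(h-\varepsilon)n-\frac{\eta n}{4a^2}\psi(\tilde\sigma_{s+1})+C\beta^2n+o(n).
$$

If $s=0$, then $\|\Xi\|_F>x_0$. By (6), for small $\beta$ we have $\psi(\tilde\sigma_1)\ge x_0^2/(2a)-o(1)$, and the exponent is negative. If $s\ge1$, multiplying by the probability of that value of $s$ leaves an exponent of at most $-\varepsilon n/2+C\beta^2n+o(n)$. This too is negative for small $\beta$. Summing over the cells and over $s$ proves the lemma. ∎

#### Step 5: Proof of the claim

Averaging over candidates, define a function of $A$:

$$
\mathcal Z=\mathbb E_V\big[f(V)\,\mathbf 1\{\text{typical},\ \|\Lambda^{1/2}A\hat V\|_F^2\le2ant\}\big].
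$$

Under the law of $A$ reweighted by $f(V)/\bar f$, the squared norm has mean $at\,\mathrm{df}(t)\le ant$. So $\mathbb E\mathcal Z\ge(1/2-o(1))\bar f$. By (7) and Lemma 7, $\mathbb E\mathcal Z^2\le e^{o(n)}\bar f^{\,2}$. Therefore $\mathbb P(\mathcal Z>0)\ge e^{-o(n)}$.

The infimum of $\|\Lambda^{1/2}A\hat V\|_F$ over typical candidates is a 1-Lipschitz function of $A$. We have shown that it is at most $\sqrt{2ant}$ with probability at least $e^{-o(n)}$. By (F2), whp it is at most $\sqrt{2ant}+o(\sqrt n)<2\sqrt{ant}$.

Thus whp some typical candidate has $\|v_j\|_A\le C\sqrt t$ for all $j$. By (4), $\|U^\top v_j\|_H\le C\sqrt t$. Together with (3) and (5), this proves the claim. ∎

### A.4 Proof of Theorem 2(b)

Put $t=t(h+\varepsilon)$. Fix a nonzero band, and scale it so that $\lambda_{\min}(W_bH_tW_b^\top)=1$. The hypothesis then gives $\|W_b\|_F=O(1)$.

We show that whp the band's error exceeds $\varepsilon/4$, which is at least $(\varepsilon\rho/4)R_t(W_b)$. By Markov's inequality, whp the bands where this fails carry at most half of $R_t(W)$. This proves (b).

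**Determinants.** For a $k$-set $T$, let $H[T]$ be the corresponding principal submatrix of $UHU^\top$. These minors are identically distributed and sum to the elementary symmetric polynomial $e_k(\lambda)\le e^{\Phi(t_0)}$. Hence $\mathbb E\det H[T]\le e^{\Phi(t_0)}/\binom nk$.

The function $\ln\det H[T]$ is $O(\sqrt n)$-Lipschitz in $U$. It is unchanged when a row of $U$ is negated, so (F2) applies. A deviation of $n^{2/3}$ has probability $e^{-\Omega(n^{4/3})}$. Thus whp the following event $\mathcal D$ holds:

$$
\ln\det H[T]\le\Phi(t_0)-n\operatorname{ent}(p)+o(n)\quad\text{for all }T. \tag{11}
$$

**One pattern.** Fix $I\subseteq[a]$ of size $\ell\ge1$, and fix $k$-sets $(S_j)_{j\in I}$. Let $\mathcal E_I$ be the optimal total error of these rows. Put

$$
\theta=\frac1{2n(h+\varepsilon)},\qquad F(x)=\exp\Big(-\frac1{2\theta}\sum_{j\in I}\|x_j-w_j\|_H^2\Big).
$$

Integrating over the $n\times\ell$ matrices $c$ whose columns have these supports gives

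$$
\int F(U^\top c)\,dc=(2\pi\theta)^{k\ell/2}\,e^{-\mathcal E_I/2\theta}\prod_{j\in I}\det H[S_j]^{-1/2}. \tag{12}
$$

The normalized integrand is a Gaussian density whose mean and total variance are $O(1)$, for every $U$. So a fixed ball of radius $O(1)$ carries at least half of the integral. We bound the expected integral over this ball.

Split the Gram matrices $c^\top c$ into cells. For a cell containing $\Gamma_0$, put $\Gamma=\Gamma_0+\zeta\,\mathrm{Id}$. By the first part of Lemma 5, the set of $c$ in this cell has volume at most

$$
\int e^{\frac k2(\ell-\operatorname{tr}(\Gamma^{-1}c^\top c))}dc\le(2\pi e/k)^{k\ell/2}(\det\Gamma)^{k/2}. \tag{13}
$$

The mean $\mathbb E_UF(U^\top c)$ is a function $g(c^\top c)$ of the Gram matrix. On bounded sets $\ln F$ is $O(n)$-Lipschitz, and the matrix square root is uniformly continuous. So an $o(1)$ change in the Gram matrix changes $\ln g$ by $o(n)$.

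Let $x=G\Gamma^{1/2}/\sqrt{n-k}$, where $G$ is a standard Gaussian $n\times\ell$ matrix. Changing measure to entries of variance $1-p$ shows that

$$
\mathbb P\big(\|G^\top G/(n-k)-\mathrm{Id}\|\le\zeta\big)\ge e^{\frac\ell2(k+n\ln(1-p))-o(n)}.
$$

Since $\mathbb EF(x)=\mathbb Eg(x^\top x)$, throughout the cell we have

$$
g(c^\top c)\le e^{-\frac\ell2(k+n\ln(1-p))+o(n)}\,\mathbb EF(x). \tag{14}
$$

Let $(\gamma_j,y_j)$ be the eigenvalues and unit eigenvectors of $\Gamma$. Put $t_j=\theta(n-k)/\gamma_j$ and $\tilde w_j=W_I^\top y_j$. Gaussian integration gives

$$
\mathbb EF(x)=\prod_{j=1}^\ell\Big[e^{-R_{t_j}(\tilde w_j)/2\theta}\prod_i(1+\lambda_i/t_j)^{-1/2}\Big].
$$

Multiplying (13) and (14), the cell contributes at most

$$
(2\pi\theta)^{k\ell/2}e^{o(n)}\prod_{j=1}^\ell\exp\Big(\frac{n\operatorname{ent}(p)-\Phi(t_j)}2-\frac{R_{t_j}(\tilde w_j)}{2\theta}\Big).
$$

If $t_j\le t$, then $\Phi(t_j)\ge\Phi(t_0)+2n(h+\varepsilon)$. If $t_j>t$, then $R_{t_j}(\tilde w_j)\ge R_t(\tilde w_j)\ge1$ and $\Phi(t_j)\ge\Phi(t_0)$. In both cases,

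$$
\frac{\Phi(t_j)}2+\frac{R_{t_j}(\tilde w_j)}{2\theta}\ge\frac{\Phi(t_0)}2+n(h+\varepsilon).
$$

Summing over the cells, and using (11) and (12), gives

$$
\mathbb E\big[\mathbf 1_{\mathcal D}\,e^{-\mathcal E_I/2\theta}\big]\le e^{-\ell(h+\varepsilon)n+o(n)}.
$$

As $h+\varepsilon<2$, Markov's inequality yields

$$
\mathbb P(\mathcal D,\ \mathcal E_I\le\varepsilon/4)\le e^{\varepsilon n/2-\ell(h+\varepsilon)n+o(n)}.
$$

**All masks.** Take the lists $\mathcal C_I$ from the definition of $h$, discarding patterns that do not occur in $\mathcal B$. Each list has at most $e^{|I|hn}$ members. By a union bound, whp every listed pattern has error above $\varepsilon/4$. Every mask contains a listed pattern, so every mask has error above $\varepsilon/4$. ∎

### A.5 Proofs of the corollaries

**Corollary 3.** Let $i=\lceil k/2\rceil$. From $k=\mathrm{df}(t_0)\le i-1+n\lambda_i/(\lambda_i+t_0)$ we get $\lambda_i/(\lambda_i+t_0)\ge p/2$. So $(p/2)\,t\,\Pi_*\preceq H_t\preceq t\,\mathrm{Id}$ for all $t\le t_0$. A $\rho$-regular $W$ therefore satisfies the hypothesis of Theorem 2(b) with parameter $p\rho/2$, and whp

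$$
\frac{\varepsilon p^2\rho^2}{32}\,t(h+\varepsilon)\le\frac{\mathcal E}{\|W\|_F^2}\le C\,t(h-\varepsilon). \tag{15}
$$

By (1) and the assumption on $\mathrm{df}$, we have $t(h')/t(h'+\varepsilon)\ge e^{2\varepsilon/\delta_0}$ for $0\le h'\le h+\varepsilon$. For small $\delta_0$, this absorbs both constants. ∎

**Corollary 4.** Put $\gamma=\ln\kappa$ and $t=e^{-\gamma y}$. Uniformly for $y$ in a compact subinterval of $(0,1)$,

$$
\lim_{n\to\infty}\frac{\mathrm{df}(t)}n=\int_0^1\frac{du}{1+e^{\gamma(u-y)}}=y+O(e^{-c\gamma}),
$$

where $c>0$ and the implied constant are independent of $\gamma$. So (1) becomes $h=\gamma(y-p)^2/4+o(1)$ as $\gamma\to\infty$. This gives $-\ln t(h)=p\gamma+(2+o(1))\sqrt{h\gamma}$. Substitute this into (15), whose constants do not depend on $\kappa$, and let $\varepsilon\to0$. ∎
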